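# On partially homogeneous random walks with long jumps and Markov modulation, and their exact analysis by Fredholm determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partially homogeneous random walks in the quarter plane whose jumps need not be of nearest-neighbour type and may be modulated by a finite phase. Suppose that the jumps have an exponential moment, that some state is accessible from all states, and that strict drift conditions hold. We prove that the stationary distribution is then obtained by inverting finite matrix functions and solving one linear integral equation of the second kind. The kernel of this equation is explicit and its Fredholm determinant is never zero. Its solution is a ratio of two series of contour integrals whose $l$-th terms are $O(e^{-cl^2})$. With no moment or drift assumption, the same equations give the time-dependent distribution. For light-tailed jumps we also obtain determinantal formulas in every dimension, allowing state dependence that fades exponentially fast. In dimension three and higher, the stationary formula requires a drift condition that is only a sufficient condition for stability.

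## 1 Introduction

This paper concerns the exact stationary distribution of a Markov chain on the quarter plane whose jump law varies only near the axes. Given thresholds $N_1,N_2\ge1$, the law of the jump from $(n_1,n_2)$ is a function of $(\min(n_1,N_1),\min(n_2,N_2))$. The state space thus consists of a corner
$$S_a=\{0\le n_1<N_1,\ 0\le n_2<N_2\},$$
two half-strips, and a homogeneous interior. Such *partially homogeneous* walks describe pairs of queues whose parameters react to the backlog up to a fixed level.

For nearest-neighbour jumps, Dimitriou [2] reduced the stationary problem to a finite linear system, two matrix functional equations and a scalar Riemann boundary value problem. That reduction uses the fact that each strip contributes one unknown function. With longer downward jumps, or in a random environment, a strip contributes several in general. We give a reduction that covers both situations, and we prove that the reduced problem has exactly one solution.

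### 1.1 Related work

The analytic theory originates with Malyshev [17] and Fayolle and Iasnogorodski [8]. The books [1, 9] develop it for walks that move down by at most one unit in each coordinate. Partial homogeneity was treated in [10] for birth-and-death steps and in [2] for all eight neighbours. In [2], the index of the boundary value problem is not determined, and the independence of the final linear equations is not proved. Downward jumps of size two are outlined there for one model, and Markov modulation is left open.

For arbitrary bounded jumps without modulation, Fayolle and Raschel [12] announced a vector boundary value problem, stated to be uniquely solvable "in general". Their note does not contain the proofs, and it regards a general closed form as out of reach. The later survey [7, §6.1] still lists a formulation on a single curve as a challenge.

Modulated walks were solved in [3] when downward jumps occur in one phase only. For general modulated walks, the results we know of concern stability and tail asymptotics [19, 20]. Equations of Fredholm type have been derived for particular queueing models; see [1, 4].

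Several of our tools are borrowed.

- Induced chains and their velocities are standard [11].
- Ozawa [19, Lemma 2.2] embeds the walk in $\mathbb Z^2$ and expresses its stationary law through the free Green function and the unknown boundary probabilities. Our equation (6) is a variant of his compensation equation.
- Solving each strip separately, so that only a compact coupling remains, is Faddeev's idea from three-body scattering [5].
- Kutsenko [15, 16] gave inversion formulas for lattice operators with crossing defects in any dimension, valid provided certain determinants do not vanish. The eliminations in Sections 3.4 and 4 are of this type, and we claim no novelty for their algebra. The matrix classes of Section 4 resemble the cluster operators of [18].

### 1.2 Our contribution

#### 1.2.1 Fundamental contribution

We continue the boundary rules along whole lines, or hyperplanes, and show that this creates no spurious solution. We then prove that the drift conditions supply contours on which none of the resulting determinants vanishes. This gives three results, each for any finite number of phases.

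- **Theorem 1** gives the stationary distribution of a partially homogeneous walk in the quarter plane by explicit convergent series. It assumes an exponential moment, an accessible state and strict drift conditions. For the model of [2] with irreducible induced chains, these conditions cover every ergodic case of [2, Theorem 1], including those where one interior drift is non-negative.
- **Theorem 2** gives the time-dependent distribution of every partially homogeneous walk in the quarter plane. For an irreducible positive recurrent walk, the stationary distribution follows as an Abel limit, even with zero drift or heavy tails.
- **Theorem 3** gives determinantal formulas for both problems in $\mathbb Z_+^d$. It assumes light tails and transition probabilities that converge exponentially fast away from each face. Its stationary part also needs an accessible state and the drift condition (H3) below.

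No conformal mapping, index computation or study of branch points is needed. On the other hand, the answer is a series. We do not claim a finite formula in quadratures, such as the classical method gives in the scalar nearest-neighbour case once the conformal mapping is known.

#### 1.2.2 Applications

We extend both queueing models of [2] to any number of queues, under explicit load conditions. The processor-sharing model may have batch arrivals and a random environment. The random access network may have state dependence with no threshold.

Section 2 describes the model. Section 3 treats the quarter plane, Section 4 the orthant, and Section 5 the applications. Quoted results and two technical proofs are in the appendices.

## 2 Model description

We set up the notation in dimension $d\ge2$. Let $D=\{1,\dots,d\}$, $\mathcal E=\{1,\dots,m\}$ and $\overline{\mathbb Z}_+=\mathbb Z_+\cup\{\infty\}$. Write $|k|=\sum_i|k_i|$, and let $\|\cdot\|$ be the maximal absolute row sum of a matrix.

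For $n\in\overline{\mathbb Z}_+^d$ and $k\in\mathbb Z^d$, let $p_k(n)$ be a non-negative $m\times m$ matrix. We require that $\sum_kp_k(n)$ be stochastic, and that $p_k(n)=0$ if $n_i+k_i<0$ for some $i$. The chain $\mathbf Q$ on $\mathbb Z_+^d\times\mathcal E$ moves from $(n,e)$ to $(n+k,e')$ with probability $p_k(n)_{ee'}$. Infinite coordinates describe its behaviour far from a face.

For $J\subseteq D$, let $n^J$ be obtained from $n$ by putting $\infty$ in place of every coordinate that is negative or has its index outside $J$. Let $n_J=(n_j)_{j\in J}$. The walk is *partially homogeneous* if, for some positive integers $N_i$,
$$p_k(n)=p_k\big(\min(n_1,N_1),\dots,\min(n_d,N_d)\big).\tag{PH}$$

The *induced chain* $J$ lives on $\mathbb Z_+^J\times\mathcal E$. It draws a jump and a new phase according to $p_k(n^J)$, and records only the coordinates in $J$. If $\psi$ is a stationary distribution of this chain, its *velocity* is
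$$\mathbf v(\psi)=\sum_{n_J,e}\psi(n_J,e)\,\delta(n^J,e),\qquad \delta(n,e)=\sum_{k,e'}k\,p_k(n)_{ee'}.\tag{1}$$

We use the following assumptions.

**(H1)** There are $c,\gamma>0$ such that, for all $k$, $n$ and $i$,
$$\|p_k(n)\|\le ce^{-\gamma|k|},\qquad \|p_k(n)-p_k(n^{D\setminus\{i\}})\|\le ce^{-\gamma(|k|+n_i)}.$$

**(H2)** Some state $o$ is accessible from every state of $\mathbf Q$.

**(H3)** There is $\alpha\in(0,\infty)^d$ such that $\alpha\cdot\mathbf v(\psi)<0$ for every stationary distribution $\psi$ of every induced chain $J\ne D$.

Under (PH), the second bound in (H1) follows from the first. Thus (H1) holds for every partially homogeneous walk with bounded jumps.

**Remark 1.** Under (H1), $\mathbf v_j(\psi)=0$ for $j\in J$. Indeed, $\min(n_j,l)$ has mean increment zero under $\psi$, and we may let $l\to\infty$ by dominated convergence.

Now let $d=2$, and suppose that each induced chain has at most one stationary distribution. The velocities are the interior drift $(E_x,E_y)$ and, when they exist, two vectors $(\rho_1,0)$ and $(0,\rho_2)$. Hence (H3) is equivalent to
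$$\min(E_x,E_y)<0,\qquad \rho_i<0\ \text{ whenever $\rho_i$ is defined}.\tag{2}$$
In the model of [2], the induced chains $\{1\}$ and $\{2\}$ are birth-and-death chains. If they are irreducible, $\rho_1$ is defined exactly when $E_y<0$, and $\rho_2$ exactly when $E_x<0$. Then (2) is the union of the ergodic cases in Fayolle's criterion [6], as stated in [2, Theorem 1].

## 3 Analysis

The argument has four steps.

1. Extend the walk to the whole lattice, and choose an exponential weight for which the extension creates no new solution.
2. Write the balance equations as a functional equation on a torus.
3. Show that each strip can be solved by inverting a finite matrix function.
4. Solve the remaining Fredholm equation, which couples the two strips and the corner.

The first step is carried out in every dimension.

### 3.1 The extended walk

For $J\subseteq D$, define a stochastic matrix on $\mathbb Z^d\times\mathcal E$ by its blocks
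$$P_J(n,n+k)=p_k(n^J),\qquad n,k\in\mathbb Z^d.\tag{3}$$
A negative coordinate is thus treated as an infinite one. Put $P=P_D$. On the orthant, $P$ is the transition matrix of $\mathbf Q$.

Under $P_J$, a coordinate with index in $J$ never becomes negative once it is non-negative. Classify the sites $n$ by the set $I=\{j\in J:n_j\ge0\}$. This set can only grow along a path, and $n^J=n^I$. We obtain:

**(T)** *The matrix $P_J$ is block triangular. Its diagonal block with index $I\subseteq J$ is a principal submatrix of $P_I$, on sites where $n_I\ge0$.*

For $\beta\in\mathbb R^d$, let $\ell_\beta$ be the space of complex row vectors $u$ with $\sum|u(n,e)|e^{\beta\cdot n}<\infty$. Matrices act on the right, with norm
$$\|W\|_\beta=\sup_{n,e}\sum_{n',e'}|W(n,n')_{ee'}|\,e^{\beta\cdot(n'-n)}.$$
Under (H1), call $\beta\in(0,\gamma)^d$ *admissible* if every $P_J$ with $J\ne D$ has spectral radius less than one on $\ell_\beta$.

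**Lemma 1.** *Under (H1) and (H3), $\varepsilon\alpha$ is admissible for all sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix B. $\square$

Let $\widehat P$ be $P$ with the row of $o$ replaced by zero.

**Lemma 2.** *Assume (H1) and (H2), let $\beta$ be admissible, and let $u\in\ell_\beta$.*

(a) *If $u=u\widehat P$, then $u=0$.*

(b) *If $u=u\widehat P+P(o,\cdot)$, then $u$ vanishes outside the orthant, $\mathbf Q$ has a unique stationary distribution $\pi$, and $u=\pi/\pi(o)$ on the orthant.*

*Proof.* Let $u'$ and $P'$ be the restrictions of $u$ and $P$ to the states outside the orthant. No transition leaves the orthant, so $u'=u'P'$ in both cases. By (T), $P'$ is block triangular, and its diagonal blocks are principal submatrices of the non-negative matrices $P_I$, $I\neq D$. Its spectral radius is therefore less than one, and $u'=0$.

On the orthant $e^{\beta\cdot n}\ge1$, so $u$ is summable. Summing the equation over all states gives $u(o)=0$ in case (a) and $u(o)=1$ in case (b). In both cases it follows that $u=uP$.

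Let $w=wP$ be any summable vector on the orthant. Then $|w|\le|w|P$, and both sides have the same total mass, so $|w|=|w|P$. Hence the chain cannot leave the support of $w$. By (H2), $w(o)=0$ forces $w=0$. This proves (a).

For (b), apply this fact to $w=u-|u|$ to get $u\ge0$. Thus $u$ normalises to a stationary distribution. If $\pi$ is any stationary distribution, the same fact applied to $w=\pi-\pi(o)u$ gives $\pi=\pi(o)u$. $\square$

We shall solve the equation
$$u=uT+f,\qquad u\in\ell_\beta,\tag{4}$$
in two cases at once.

- **Stationary case.** (H1)–(H3) hold, $\beta$ is admissible, $z=1$, $T=\widehat P$ and $f=P(o,\cdot)$.
- **Discounted case.** $|z|<1$, $\beta=0$, $T=zP$, and $f$ is the law of $\mathbf Q_0$. Here the solution of (4) is $u=\sum_{t\ge0}z^t\,\mathbb P(\mathbf Q_t=\cdot)$.

Writing $\mathbf I$ for the identity, in both cases we have:

**(U)** *The matrices $zP_J$, $J\ne D$, have spectral radius less than one on $\ell_\beta$, and $\mathbf I-T$ is injective on $\ell_\beta$.*

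### 3.2 Generating functions and the functional equation

For the rest of Section 3, let $d=2$ and assume (PH). In the stationary case, increase the thresholds if necessary so that $o\in S_a\times\mathcal E$.

Put $a=e^{\beta_1}$ and $b=e^{\beta_2}$. We write $\langle\cdot\rangle_x$ for the average over the circle $|x|=a$, $\langle\cdot\rangle_y$ for the average over $|y|=b$, and $\langle\cdot\rangle$ for both. Let $\mathcal W$ denote the matrix functions whose Laurent series converge absolutely on this torus.

Define
$$\Psi_{ij}(x,y)=z\sum_kp_k(i,j)x^{k_1}y^{k_2},\qquad \Psi=\Psi_{\infty\infty}.$$
For $(i,j)\in S_a$, let $\Psi^*_{ij}$ equal $\Psi_{ij}$, except that in the stationary case the row belonging to $o$ is zero. With $0\le i<N_1$ and $0\le j<N_2$, form the block columns
$$A=\big(y^j(\Psi_{\infty j}-\Psi)\big)_j,\qquad B=\big(x^i(\Psi_{i\infty}-\Psi)\big)_i,$$
$$C=\big(x^iy^j(\Psi^*_{ij}-\Psi_{\infty j}-\Psi_{i\infty}+\Psi)\big)_{ij},$$
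and the block rows
$$Y=(y^{-j}\mathbf I)_j,\qquad X=(x^{-i}\mathbf I)_i,\qquad Z=(x^{-i}y^{-j}\mathbf I)_{ij}.$$
All blocks are $m\times m$, and all these functions lie in $\mathcal W$.

For $u\in\ell_\beta$ let $U(x,y)=\sum_{n\in\mathbb Z^2}u(n)x^{n_1}y^{n_2}$, a row vector of length $m$. Define $F$ from $f$ in the same way. The restrictions of $u$ to the full horizontal strip, the full vertical strip and the corner are encoded by
$$g(x)=\langle UY\rangle_y,\qquad h(y)=\langle UX\rangle_x,\qquad q=\langle UZ\rangle .\tag{5}$$

By (3), the jump generating function of $T$ at a site $(i,j)\in\mathbb Z^2$ is

- $\Psi$, outside both strips;
- $\Psi_{\infty j}$, in the horizontal strip only;
- $\Psi_{i\infty}$, in the vertical strip only;
- $\Psi^*_{ij}$, in $S_a$.

So $uT$ has generating function $U\Psi+gA+hB+qC$. Equation (4) is therefore equivalent to
$$U(\mathbf I-\Psi)=gA+hB+qC+F,\tag{6}$$
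with $g,h,q$ given by (5).

### 3.3 Kernel analysis

Define
$$\Gamma=(\mathbf I-\Psi)^{-1},\qquad L(x)=\mathbf I-\langle A\Gamma Y\rangle_y,\qquad M(y)=\mathbf I-\langle B\Gamma X\rangle_x .\tag{7}$$
The matrices $L$ and $M$ have orders $mN_2$ and $mN_1$.

**Lemma 3.** *In both cases, $\Gamma$, $L^{-1}$ and $M^{-1}$ exist and belong to $\mathcal W$. In the stationary case they are analytic in a neighbourhood of the torus.*

*Proof.* The coefficients of $\Psi^t$ are the blocks of $(zP_\emptyset)^t$. By (U), the series $\Gamma=\sum_t\Psi^t$ converges in $\mathcal W$. Hence $L,M\in\mathcal W$.

Fix $x$ with $|x|=a$, and suppose that $\xi L(x)=0$. Expand
$$\xi A(x,y)\Gamma(x,y)=\sum_{j\in\mathbb Z}w_jy^j,\qquad \sum_j\|w_j\|b^j<\infty .$$
The relation $\xi L(x)=0$ says that $\xi=(w_j)_{0\le j<N_2}$. Multiplying the expansion by $\mathbf I-\Psi$ and comparing coefficients then gives $w=wW$, where
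$$W(j,j')=\sum_{i\in\mathbb Z}zP_{\{2\}}\big((0,j),(i,j')\big)\,x^i .$$

Since $P_{\{2\}}$ is invariant under horizontal translations, $W^t$ is the same transform of $(zP_{\{2\}})^t$. Its norm for the weight $b^j$ is at most $\|(zP_{\{2\}})^t\|_\beta$, which tends to zero by (U). Thus $w=0$, and so $\xi=0$.

It follows that $\det L$ has no zero on $|x|=a$, and Wiener's lemma gives $L^{-1}\in\mathcal W$. The proof for $M$ is symmetric.

In the stationary case $\beta_i<\gamma$, so all the $\Psi_{ij}$ are analytic near the torus. Averaging and inverting non-singular matrices preserve this property. $\square$

**Remark 2.** Admissibility can be tested with finite matrices. Radii $a,b\in(1,e^\gamma)$ are admissible if $\Psi(a,b)$ has spectral radius less than one at $z=1$, and $L(a)$, $M(b)$ are non-singular for all $z\in[0,1]$.

The first condition deals with $P_\emptyset$. At $x=a$ and $z=1$, the matrix $W$ above is non-negative and has the same spectral radius $r$ as $P_{\{2\}}$, so $r$ lies in its spectrum. If $r\ge1$, then $\mathbf I-W/r$ is a non-invertible finite-rank perturbation of an invertible convolution. It has a null vector, which makes $L(a)$ singular at $z=1/r$. The same argument applies to $P_{\{1\}}$.

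### 3.4 Solution of the functional equation

Equation (6) can now be written as
$$U=(gA+hB+qC+F)\,\Gamma.\tag{8}$$
Insert this in (5). In the first relation $g(x)$ factors out of the average, and in the second $h(y)$ does. We obtain
$$\begin{aligned}
g&=\langle(hB+qC+F)\Gamma Y\rangle_y\,L^{-1},\\
h&=\langle(gA+qC+F)\Gamma X\rangle_x\,M^{-1},\\
q&=\langle(gA+hB+qC+F)\Gamma Z\rangle .
\end{aligned}\tag{9}$$

Let $\Omega$ be the disjoint union of $mN_2$ copies of $\{|x|=a\}$, $mN_1$ copies of $\{|y|=b\}$ and $mN_1N_2$ points. Give each circle its uniform probability measure and each point mass one. Regard $v=(g,h,q)$ as a scalar function on $\Omega$. Then (9) is the equation
$$v(\omega)=\phi(\omega)+\int_\Omega v(\omega')K(\omega',\omega)\,d\omega',\tag{10}$$
with the continuous kernel
$$K=\begin{pmatrix}
0&A\Gamma XM^{-1}&\langle A\Gamma Z\rangle_y\\
B\Gamma YL^{-1}&0&\langle B\Gamma Z\rangle_x\\
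\langle C\Gamma Y\rangle_yL^{-1}&\langle C\Gamma X\rangle_xM^{-1}&\langle C\Gamma Z\rangle
\end{pmatrix}.$$
The function $\phi$ is the last block row of $K$ with $F$ in place of $C$. Define
$$\begin{aligned}
\Delta&=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{\Omega^l}\det\big[K(\omega_i,\omega_j)\big]\,d\omega_1\cdots d\omega_l,\\
\Delta_1(\omega)&=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{\Omega^l}\det\begin{bmatrix}\phi(\omega)&\phi(\omega_j)\\K(\omega_i,\omega)&K(\omega_i,\omega_j)\end{bmatrix}d\omega_1\cdots d\omega_l .
\end{aligned}\tag{11}$$
Here $1\le i,j\le l$, and the terms with $l=0$ are $1$ and $\phi(\omega)$.

**Theorem 1.** *Let $d=2$, assume (PH) and (H1)–(H3), and take the data of the stationary case with any admissible $\beta$.*

1. *We have $\Delta\ne0$, and $(g,h,q)=\Delta_1/\Delta$ is the only continuous solution of (9).*
2. *The chain has a unique stationary distribution. With $U$ given by (8) and $\mathbf 1$ a column of ones, it is*
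$$\pi(n_1,n_2)=\frac{\langle U\,x^{-n_1}y^{-n_2}\rangle}{\Lambda},\qquad \Lambda=\Big\langle \frac{xy\;U\mathbf 1}{(x-1)(y-1)}\Big\rangle .\tag{12}$$
3. *For some $c>0$, the $l$-th terms of both series (11) are $O(e^{-cl^2})$, uniformly in $\omega$.*

**Theorem 2.** *Let $d=2$, assume only (PH), and take the data of the discounted case. Then statement 1 of Theorem 1 holds, and (8) is the generating function of $u=\sum_tz^t\,\mathbb P(\mathbf Q_t=\cdot)$. If $\mathbf Q$ is irreducible and positive recurrent, then $\pi=\lim_{z\uparrow1}(1-z)u$.*

*Proof of Theorems 1 and 2.* We first show that, for any $f\in\ell_\beta$, a continuous solution of (9) comes from a solution of (4).

If $\Theta\in\mathcal W$ and $h$ is bounded, then $\langle h\Theta\rangle_y\in\mathcal W$, by termwise integration. The same holds with the variables exchanged. So (9) and Lemma 3 give $g,h\in\mathcal W$. Formula (8) then defines $U\in\mathcal W$, which is the generating function of some $u\in\ell_\beta$.

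Multiply the first two equations of (9) by $L$ and $M$, and use (7). Together with the third equation, they say exactly that (5) holds. Hence $g,h,q$ are the restrictions of this $u$. Since (6) also holds, $u$ solves (4).

Apply this with $f=0$. By (U) we get $u=0$, and by (5) we get $v=0$. The homogeneous form of (10) thus has only the zero solution. Fredholm's theorem (Appendix A) gives $\Delta\neq0$ and the unique solution $v=\Delta_1/\Delta$. By the first part of the proof, (8) generates a solution $u$ of (4).

In the discounted case this proves Theorem 2, whose last assertion is the ergodic theorem in Abel form. In the stationary case, Lemma 2(b) shows that $u=\pi/\pi(o)$, extended by zero. Since $a,b>1$, we may expand $x/(x-1)=\sum_{i\ge0}x^{-i}$, and likewise in $y$. Hence $\Lambda$ is the total mass of $u$, which gives (12).

It remains to prove statement 3. List as $e_0,e_1,\dots$ first the indicators of the isolated points of $\Omega$, and then the unimodular Fourier monomials of its circles in order of increasing absolute frequency. Each monomial is extended by zero off its circle. By Lemma 3, $\phi$ and all the $K(\omega',\cdot)$ are analytic and uniformly bounded on fixed annuli around the circles. Each therefore has an expansion $\sum_sc_se_s$ with $|c_s|\le c_*\theta^s$, where $c_*$ and $\theta<1$ do not depend on $\omega'$.

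Consider a determinant of order $l$ whose rows are such functions evaluated at $l$ points. By the Cauchy–Binet formula and Hadamard's inequality, its modulus is at most
$$l^l c_*^l\sum_{0\le s_1<\dots<s_l}\theta^{s_1+\dots+s_l}\le l^l\Big(\frac{c_*}{1-\theta}\Big)^l\theta^{l(l-1)/2}.$$
The determinants in (11) are of this kind, with orders $l$ and $l+1$. Integration contributes only a factor exponential in $l$, and statement 3 follows. $\square$

### 3.5 Performance metrics

In Theorem 1 the point $1$ lies strictly inside both circles, so no indeterminate limits arise. Let $(Q_1,Q_2)$ be the stationary position. Expanding in negative powers of $x$ and $y$ gives, for $i,j\ge0$,
$$\mathbb E\,Q_1=\frac1\Lambda\Big\langle\frac{xy\;U\mathbf 1}{(x-1)^2(y-1)}\Big\rangle,\qquad
\mathbb P(Q_1\ge i,\,Q_2\ge j)=\frac1\Lambda\Big\langle\frac{x^{1-i}y^{1-j}\,U\mathbf 1}{(x-1)(y-1)}\Big\rangle .$$

## 4 Higher dimensions and unlimited state dependence

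Let $d\ge2$ be arbitrary. We assume (H1) but not (PH), and we work in either case of Section 3.1. Put $T_J=zP_J$ for $J\ne D$, and $T_D=T$. Define
$$V_J=\sum_{I\subseteq J}(-1)^{|J\setminus I|}T_I,\qquad\text{so that}\qquad T_J=\sum_{I\subseteq J}V_I .$$

Let $\mathcal B_J$ be the class of matrices $W$ on $\mathbb Z^d\times\mathcal E$ that are invariant under translations of the coordinates outside $J$ and satisfy
$$\|W(n,n')\|\,e^{\beta\cdot(n'-n)}\le c\,e^{-\eta|n'-n|}$$
for some $c,\eta>0$. Let $\mathcal A_J\subseteq\mathcal B_J$ be defined in the same way, with right-hand side $c\,e^{-\eta(|n'-n|+|n_J|)}$.

**Lemma 4.**

(a) *$\mathcal B_J$ is an algebra of bounded operators on $\ell_\beta$. It contains $\mathbf I$ and every $\mathcal A_I$ with $I\subseteq J$. Moreover $\mathcal A_J\mathcal B_J\subseteq\mathcal A_J$, and $\mathcal A_I\mathcal A_J\subseteq\mathcal A_{I\cup J}$ for all $I,J$.*

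(b) *$V_J\in\mathcal A_J$.*

(c) *$(\mathbf I-T_J)^{-1}\in\mathcal B_J$ for $J\neq D$.*

*Proof.* See Appendix C. $\square$

For $W\in\mathcal B_J$ and $x$ on the torus $\mathbb T_J=\{(x_i)_{i\notin J}:|x_i|=e^{\beta_i}\}$, define a matrix on $\mathbb Z^J\times\mathcal E$ by
$$W[x](n_J,n'_J)=\sum_{k\in\mathbb Z^{D\setminus J}}W\big((n_J,0),(n'_J,k)\big)\,x^k .$$
For $J=D$ this is $W$ itself. The map $W\mapsto W[x]$ is multiplicative, and $W$ is recovered by averaging against $x^{-k}$.

If $W\in\mathcal A_J$, the entries of $W[x]$ become absolutely summable after conjugation by the diagonal weight $e^{\beta_J\cdot n_J}$. This conjugation does not change principal minors. So $\det(\mathbf I-W[x])$ is defined by the absolutely convergent series of Appendix A.

Number the subsets of $D$ as $J_0=\emptyset,J_1,\dots,J_\kappa=D$, in order of non-decreasing size, with $\kappa=2^d-1$. Start from $V_s^{(0)}=V_{J_s}$. For $r=0,\dots,\kappa$, put
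$$\begin{gathered}
K_r=V_r^{(r)},\qquad H_r=(\mathbf I-K_r)^{-1}-\mathbf I,\\
V_s^{(r+1)}=V_s^{(r)}+\sum_{t>r:\ J_t\cup J_r=J_s}V_t^{(r)}H_r\qquad(s>r).
\end{gathered}\tag{13}$$

**Theorem 3.** *Assume (H1) in the discounted case, or (H1)–(H3) in the stationary case.*

1. *All inverses in (13) exist on $\ell_\beta$, and $K_r\in\mathcal A_{J_r}$. For every $x\in\mathbb T_{J_r}$ we have $\det(\mathbf I-K_r[x])\ne0$, and*
$$(\mathbf I+H_r)[x](\sigma,\sigma')=\frac{\det(\mathbf I-K_r[x]+\mathbf e_{\sigma'\sigma})}{\det(\mathbf I-K_r[x])}-1 .\tag{14}$$
*Here $\sigma,\sigma'\in\mathbb Z^{J_r}\times\mathcal E$, and $\mathbf e_{\sigma'\sigma}$ has a single non-zero entry, equal to $1$, at $(\sigma',\sigma)$.*
2. *The unique solution of (4) is*
$$u=f(\mathbf I+H_0)(\mathbf I+H_1)\cdots(\mathbf I+H_\kappa).\tag{15}$$
*In the stationary case, $u$ divided by its total mass is the unique stationary distribution. In the discounted case, $u=\sum_tz^t\,\mathbb P(\mathbf Q_t=\cdot)$.*

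*Proof.* We use induction on $r$. Suppose that $H_t$ exists and lies in $\mathcal A_{J_t}$ for all $t<r$. By Lemma 4(a,b), $V_s^{(t)}\in\mathcal A_{J_s}$ for $t\le r$ and $s\ge t$. In particular, $K_t\in\mathcal A_{J_t}$ for $t\le r$.

For $I\subseteq D$ and $t\le r$, put
$$\Theta^I_t=\mathbf I-\sum_{s\ge t,\ J_s\subseteq I}V_s^{(t)},\qquad\text{so that}\qquad\Theta_0^I=\mathbf I-T_I .$$
Let $t<r$. If $J_t\not\subseteq I$, then (13) gives $\Theta_{t+1}^I=\Theta_t^I$. If $J_t\subseteq I$, then
$$\Theta_t^I(\mathbf I+H_t)=\mathbf I-\sum_{s>t,\ J_s\subseteq I}V_s^{(t)}(\mathbf I+H_t)=\Theta^I_{t+1}.$$
The last equality holds because $J_s\cup J_t$ has number at least $s$, and it lies in $I$ exactly when $J_s$ does.

The only subset of $J_r$ with number at least $r$ is $J_r$ itself. Taking $I=J_r$, we obtain
$$\mathbf I-K_r=(\mathbf I-T_{J_r})\prod_{t<r,\ J_t\subset J_r}(\mathbf I+H_t),\tag{16}$$
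with the factors in increasing order of $t$.

Let $r<\kappa$. Each factor in (16) has an inverse in $\mathcal B_{J_r}$, by Lemma 4(c) and the identity $(\mathbf I+H_t)^{-1}=\mathbf I-K_t$. So $H_r=K_r(\mathbf I-K_r)^{-1}$ exists and lies in $\mathcal A_{J_r}$, which continues the induction. By multiplicativity, $\mathbf I+H_r[x]$ is a bounded inverse of $\mathbf I-K_r[x]$ on the weighted space. Appendix A then shows that the determinant is non-zero and gives (14).

Let $r=\kappa$. By (U) and (16), $\mathbf I-K_\kappa$ is injective. Since $K_\kappa\in\mathcal A_D$, Appendix A shows that it is invertible, that its determinant is non-zero, and that (14) holds.

Finally, (16) for $r=\kappa$ gives $(\mathbf I-T)^{-1}=(\mathbf I+H_0)\cdots(\mathbf I+H_\kappa)$, which is (15). Lemma 2(b) identifies $u$ in the stationary case. $\square$

**Remark 3.** Suppose that (PH) holds, with $o$ below all the thresholds. For $J\ne\emptyset$, the rows of $V_J$ vanish unless $0\le n_j<N_j$ for all $j\in J$. By (13), for $r\geq1$ the rows of $K_r$ vanish unless this holds for some $j\in J_r$. The determinant for $J_r$ is therefore indexed by slabs of dimension $|J_r|-1$, and it is finite when $|J_r|=1$.

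## 5 Applications

### 5.1 Limited generalized processor sharing with impatience

Consider $d$ queues and one server. The environment is an autonomous irreducible chain on $\mathcal E$. In each slot the following events occur in order.

1. Each non-empty queue $i$ loses one job through impatience, with a probability depending on $\min(n_i,N_i)$.
2. If jobs remain, the server selects a non-empty queue. The selection rule may be any randomised function of the phase and of the remaining queue lengths truncated at the $N_i$. If queue $i$ is selected, one job is completed with probability $\mu_i>0$.
3. A vector of batches arrives. Its law depends only on the current phase, has an exponential moment, and gives positive probability to zero. The phase then moves independently of these events.

Let $\lambda_i$ be the long-run arrival rate to queue $i$, and suppose that $\sum_i\lambda_i/\mu_i<1$.

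The chain satisfies (PH) with thresholds $N_i+1$, and it satisfies (H1). Assumption (H2) holds with $o$ an empty state. For (H3), take $\alpha_i=1/\mu_i$. In an induced chain $J\neq D$ the server is never idle, and the phase marginal of $\psi$ is the stationary law of the environment. Hence
$$\alpha\cdot\mathbf v(\psi)\le\sum_i\lambda_i/\mu_i-1<0 .$$
Theorem 1 gives the joint queue-length distribution for $d=2$, and Theorem 3 gives it for every $d$.

The two-queue model of [2, §4.1] has state-dependent arrival and service probabilities and downward jumps of size two. It falls under Theorem 1 whenever (H2) and (H3) hold.

### 5.2 A queue-based random access network

Let $d$ users share a collision channel. User $i$ receives a packet in each slot with probability $\lambda_i$. When it holds $n_i$ packets, it transmits with probability $\tau_i(1-r_i^{n_i})$, where $\tau_i,r_i\in(0,1)$. These events are independent, and a transmission succeeds if it is the only one in its slot.

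This walk is not partially homogeneous, but it satisfies (H1). Suppose that
$$\lambda_i<\tau_i\prod_{l\ne i}(1-\tau_l),\qquad i=1,\dots,d .$$
The empty state is accessible, so (H2) holds. For an induced chain $J\ne D$, Remark 1 gives $\mathbf v_j(\psi)=0$ for $j\in J$. For $i\notin J$,
$$\mathbf v_i(\psi)\le\lambda_i-\tau_i\prod_{l\ne i}(1-\tau_l)<0 .$$
So (H3) holds for any positive $\alpha$, and Theorem 3 gives the stationary distribution for any number of users.

## 6 Conclusion

Under an exponential moment, an accessible state and strict drift conditions, the stationary problem for partially homogeneous walks in the quarter plane reduces to a uniquely solvable Fredholm equation with an explicit kernel. This covers the bounded batch departures and the Markov modulation proposed in [2]. A corresponding factorisation holds in every dimension under (H1)–(H3).

Some positive recurrent walks are reached only through the limit $z\uparrow1$. In the plane these are the walks with heavy tails or critical drift. In higher dimensions they are the walks that satisfy (H1) but not (H3). Formulas at $z=1$ for these cases remain to be found.

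## Appendix A. Results used in this paper

**Wiener's lemma** [14]. If a function on a circle has an absolutely convergent Fourier series and no zero, then its reciprocal has an absolutely convergent Fourier series.

**Fredholm's theorem** [13, 21]. Let $\Omega$ be a compact metric space with a finite measure, and let $K$ and $\phi$ be continuous. The series (11) converge absolutely and uniformly. The homogeneous form of (10) has only the zero continuous solution if and only if $\Delta\ne0$. In that case, $\Delta_1/\Delta$ is the unique continuous solution of (10). Expanding $\Delta_1$ along its first row gives the usual form of this solution in terms of Fredholm's first minor.

**Infinite determinants** [13]. Let $W$ be a matrix on a countable set with $\sum|W(\sigma,\sigma')|<\infty$. Then
$$\det(\mathbf I-W)=\sum_{S\text{ finite}}(-1)^{|S|}\det W|_{S\times S}$$
converges absolutely. On $\ell^1$, the operator $\mathbf I-W$ is injective if and only if it is invertible, and this holds if and only if the determinant is non-zero. In that case,
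$$\det(\mathbf I-W+\mathbf e_{\sigma'\sigma})=\det(\mathbf I-W)\,\big(1+(\mathbf I-W)^{-1}(\sigma,\sigma')\big).$$

## Appendix B. Proof of Lemma 1

Fix $J\ne D$. Let $P_J^+$ be the restriction of $P_J$ to the absorbing set $\{n_J\ge0\}$.

Extend the induced chain $J$ to the compact space $\mathcal X=\overline{\mathbb Z}_+^J\times\mathcal E$, using the rule $\infty+k=\infty$. Call its transition operator $\overline P$, and put $\varphi(n_J,e)=\alpha\cdot\delta(n^J,e)$. By (H1), each $p_k$ is continuous in $n$, and the sums over $k$ converge uniformly. Thus $\varphi$ is continuous and $\overline P$ preserves continuity.

For $I\subseteq J$, the points of $\mathcal X$ whose finite coordinates are exactly those in $I$ form an absorbing set. On this set $\overline P$ is the induced chain $I$. Every stationary distribution $\psi$ of $\overline P$ is therefore a mixture of those appearing in (H3), and so $\psi(\varphi)<0$.

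We claim that there are $t\ge1$ and $\eta>0$ with
$$\sum_{l<t}\overline P^{\,l}\varphi\le-\eta\quad\text{on }\mathcal X .\tag{17}$$
Otherwise, by compactness, for each $t$ there is a point $\sigma_t$ at which this sum is non-negative. Put $\psi_t=t^{-1}\sum_{l<t}\overline P^{\,l}(\sigma_t,\cdot)$. Then $\psi_t(\varphi)\ge0$, and $\psi_t\overline P-\psi_t$ has total variation norm at most $2/t$. Any weak limit point $\psi$ is stationary and has $\psi(\varphi)\ge0$, a contradiction.

Run the chain $P_J^+$ for $t$ steps, and let $S$ be the scalar product of $\alpha$ with the total displacement. By (17), $\mathbb ES\le-\eta$ for every initial state. By (H1), there are $\varepsilon_0,c'>0$ with $\mathbb E[S^2e^{\varepsilon_0|S|}]\le c'$ for every initial state. Hence, for small $\varepsilon>0$,
$$\|(P_J^+)^t\|_{\varepsilon\alpha}=\sup\mathbb E\,e^{\varepsilon S}\le1-\varepsilon\eta+c'\varepsilon^2<1 .$$

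There are finitely many sets $J$. So for small $\varepsilon$, all the $P_J^+$ with $J\ne D$ have spectral radius less than one. By (T), each such $P_J$ is block triangular, with diagonal blocks that are principal submatrices of the non-negative matrices $P_I^+$, $I\subseteq J$. Its spectral radius is therefore less than one as well. $\square$

## Appendix C. Proof of Lemma 4

(a) Boundedness, the stated memberships and the translation invariance of products are immediate. Consider a product of elements of $\mathcal A_I$ and $\mathcal A_J$. After multiplication by the weight, its block $(n,n')$ is bounded by $c\sum_{n''}e^{-\eta\Sigma}$, where
$$\Sigma=|n''-n|+|n_I|+|n'-n''|+|n''_J| .$$
By the triangle inequality, $\Sigma$ is at least each of $|n'-n|$, $|n_{I\cup J}|$ and $|n''-n|$. It is therefore at least their mean. Summing over $n''$ gives the bound that defines $\mathcal A_{I\cup J}$, with rate $\eta/3$. Omitting the term $|n''_J|$ proves $\mathcal A_J\mathcal B_J\subseteq\mathcal A_J$. Omitting $|n_I|$ as well shows that $\mathcal B_J$ is an algebra.

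(b) Each $T_I$ with $I\subseteq J$ has the required translation invariance. For $J=\emptyset$, the bound follows from (H1) and $\max_i\beta_i<\gamma$.

Let $J\neq\emptyset$. Deleting the row of $o$ affects only $V_D$, and changes it by an element of $\mathcal A_D$. We may therefore ignore this deletion. For $j\in J$, group the terms of $V_J$ in pairs $\pm z(P_{I\cup\{j\}}-P_I)$ with $j\notin I$. The block $(n,n+k)$ of such a pair is zero if $n_j<0$. Otherwise, by (H1), its norm is at most $ce^{-\gamma(|k|+n_j)}$. For each $n$, choose $j\in J$ with $|n_j|\ge|n_J|/d$. Since $\max_i\beta_i<\gamma$, we obtain $V_J\in\mathcal A_J$.

(c) By (U), choose $t$ with $\|T_J^t\|_\beta<1$. The function $\beta'\mapsto\|T_J^t\|_{\beta'}$ is convex, and by (H1) it is finite on $(-\gamma,\gamma)^d$. It is therefore continuous at $\beta$. For small $\eta>0$, it is less than one at all the $2^d$ points $\beta'=\beta+\eta(\pm1,\dots,\pm1)$. So $G=\sum_lT_J^l$ has finite norm at each of these points.

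Choose the signs to match those of $n'-n$. This gives
$$\|G(n,n')\|\,e^{\beta\cdot(n'-n)}\le ce^{-\eta|n'-n|}.$$
Translation invariance is inherited from $T_J$, so $(\mathbf I-T_J)^{-1}=G\in\mathcal B_J$. $\square$
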